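# NBA: Optimal Rates for Stochastic Optimization with Observed Noise Magnitudes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The stochastic version of Ouyang and Gray's NASA method computes its stepsizes from the norm of the error in each stochastic gradient. An ordinary oracle does not supply this number. We ask how fast any algorithm can be once it is supplied.

For Lipschitz convex problems in $d$-dimensional Euclidean space, we show that the minimax error after $T$ queries is $\min\{1/\sqrt T,\ d/T\}$ up to logarithmic factors. Under strong convexity the rate is squared. We also determine the rate at every precision of the reported norm. The upper bounds rest on a new gradient estimator, *Noise Balanced Averaging* (*NBA*). The speedup characterizes Euclidean geometry: for every norm in dimension $d\ge3$ that does not come from an inner product, the rate remains $1/\sqrt T$.

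**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization—*Stochastic programming*

**General Terms:** Algorithms, Theory

**Keywords:** stochastic optimization, oracle complexity, side information, vector balancing

## 1. INTRODUCTION

Stochastic approximation solves the convex problem

$$\min_{x\in\mathcal X}\ \Phi(x):=\mathbb E_\xi f(x,\xi) \tag{1}$$

from noisy subgradients $g_t=\Phi'(x_t)+\delta_t$. With bounded subgradients, its error after $T$ queries is $O(1/\sqrt T)$ [14], or $O(1/T)$ under strong convexity [8]. With the ordinary oracle, neither rate can be improved [1].

Ouyang and Gray [17, Section 5] drive an accelerated method with stepsizes computed from $\sum_{i\le t}(2M+\|\delta_i\|_*)^2$, where $M$ is a Lipschitz constant. Since $\delta_i$ involves the true gradient, their method NASA implicitly uses a stronger oracle, which returns the pair $(g_t,\|\delta_t\|_*)$. The classical lower bounds do not cover this oracle, yet the rate stated for NASA is still of order $1/\sqrt T$. Later noise-adaptive methods dispense with the magnitudes [10] or work with moments of the noise [20]. At a constant noise level they too have rate $1/\sqrt T$. To our knowledge, the best rate for NASA's own oracle has not been studied.

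We determine it. Suppose that $d\ge2$ and that Euclidean magnitudes are reported with an error of at most $\zeta$ times the noise bound. Up to logarithmic factors, the minimax rates for convex and strongly convex problems are $\rho$ and $\rho^2$, where

$$\rho:=\min\Big\{\frac1{\sqrt T},\ \kappa\Big\},\qquad \kappa:=\frac dT+\sqrt\zeta\,\Big(\frac dT\Big)^{1/4}. \tag{2}$$

Exact magnitudes therefore double the exponent of convergence, starting at $T\approx d^2$. NASA is formulated for an arbitrary norm, and we show that for $d\ge3$ this doubling occurs only if the norm comes from an inner product.

The starting point is that the magnitudes reveal all inner products between noise vectors drawn at the same point. Kernel quadrature and control functionals use such inner products to beat the Monte Carlo rate [4, 16]. Our weights use the linear feedback of the self-balancing walk of Alweiss, Liu and Sawhney [2], with weights of mean one in place of signs. From $n$ samples they give error $\tilde O(1/n)$ in any fixed direction, whatever the dimension.

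Marsden et al. [13] observed that cutting planes need accuracy only in the direction of the optimum, and obtained the rate $\tilde O(d/T)$ with a *quantum* oracle. We combine their observation with accuracy certificates [15].

Our main lower bound uses a maximum of linear functions and tracks the size of a posterior mean. Both ingredients appear in recent work on exact function values [11, 19]. Those results concern oracles with scalar answers, whereas ours also returns a vector.

## 2. NOTATIONS AND ASSUMPTIONS

All norms are Euclidean except in Section 5.2. The letters $c,C$ denote positive absolute constants that may change from line to line.

**ASSUMPTION 2.1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with nonempty interior and diameter at most $D$. Each $f(\cdot,\xi)$ is convex, with a measurable choice of subgradient satisfying $\|g(x,\xi)\|\le M$ on $\mathcal X$.*

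We write $\Phi'(x):=\mathbb E g(x,\xi)$ and $\delta:=g(x,\xi)-\Phi'(x)$. Let $\sigma\in(0,2M]$ be a known bound on $\|\delta\|$. The choice $\sigma=2M$ is always valid.

**ASSUMPTION 2.2.** *A query at $x$ draws a fresh $\xi$ and returns $g(x,\xi)$ together with a number $r(x,\xi)\in[0,\sigma]$ such that $|r-\|\delta\||\le\zeta\sigma$. The precision $\zeta\in[0,1]$ is known.*

NASA's oracle is the case $\zeta=0$.

The *error* of an output $\hat x\in\mathcal X$ is $\mathbb E\Phi(\hat x)-\Phi(x^*)$, where $x^*$ solves (1). Let $\mathcal E$ be the least worst-case error of a randomized algorithm making $T$ queries, under these assumptions with $\sigma=2M$. Let $\mathcal E_H$ be the same quantity for $H$-strongly convex $\Phi$, with no prescribed diameter. In that case $H\|x-y\|\le\|\Phi'(x)-\Phi'(y)\|\le2M$, so we may take $D=2M/H$.

## 3. NOISE BALANCED AVERAGING (NBA)

Two answers at the same point satisfy $g_s-g_t=\delta_s-\delta_t$. Hence the observable number

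$$\Gamma_{st}:=\tfrac12\big(r_s^2+r_t^2-\|g_s-g_t\|^2\big)
\quad\text{satisfies}\quad|\Gamma_{st}-\langle\delta_s,\delta_t\rangle|\le2\zeta\sigma^2. \tag{3}$$

NBA lowers the weight of a sample whose noise is aligned with the noise accumulated so far. It restarts in blocks to keep the errors in (3) from building up.

**Algorithm 1: NBA$(x,B)$**, for an integer $B\ge1$

1. Set $n=\min\{B,\lceil1/(8\zeta\sqrt B)\rceil\}$, with $n=B$ if $\zeta=0$. Set $m=\lfloor B/n\rfloor$ and $N=mn$.
2. Query $N$ times at $x$, and let $\bar g$ be the average gradient.
3. Draw $m$ further blocks of $n$ answers at $x$. Within each block, set $w_t=1-\sigma^{-2}\sum_{s<t}w_s\Gamma_{st}$ for $t=1,\dots,n$.
4. Return $\hat g=\bar g+\frac1N\sum w_t(g_t-\bar g)$, where the sum runs over all blocks.

NBA makes at most $2B$ queries. It needs $O(d)$ operations per query, since $w_t$ can be computed from running sums of $w_s$, $w_sg_s$ and $w_s(r_s^2-\|g_s\|^2)$.

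For the analysis, fix vectors $\delta_1,\dots,\delta_n$ of norm at most one. Define the *response* $w\in\mathbb R^n$ to an input $a\in\mathbb R^n$ by

$$S_0=0,\qquad w_t=a_t-\langle S_{t-1},\delta_t\rangle,\qquad S_t=S_{t-1}+w_t\delta_t. \tag{4}$$

The response is linear in $a$. The first lemma is a form of the energy inequality for the LMS filter [7].

**LEMMA 3.1.** *For every vector $\theta$, scalar $\lambda$ and $\|\delta\|\le1$,*

$$\big\|\theta+(\lambda-\langle\theta,\delta\rangle)\delta\big\|^2\le\|\theta\|^2+\lambda^2-\langle\theta,\delta\rangle^2. \tag{5}$$

*Consequently, (4) satisfies $\|S_n\|\le\|a\|$ and $\|w\|\le2\|a\|$.*

PROOF. With $z=\langle\theta,\delta\rangle$, the left side of (5) is at most $\|\theta\|^2+2z(\lambda-z)+(\lambda-z)^2$, which equals the right side. Apply (5) with $(\theta,\lambda)=(S_{t-1},a_t)$ and sum over $t$. This gives $\|S_n\|^2+\|a-w\|^2\le\|a\|^2$. □

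For independent noise, the accumulated sum does not grow with $t$ in any fixed direction.

**LEMMA 3.2.** *Let the $\delta_t$ be independent with mean zero, let $a=\mathbf 1$, and put $Z_t:=t-\sum_{s\le t}w_s$. Whenever $\|\theta\|^2+t\lambda^2\le1/4$,*

$$\mathbb E\exp\big(\langle\theta,S_t\rangle+\lambda Z_t\big)\le\exp\big(\|\theta\|^2+t\lambda^2\big). \tag{6}$$

PROOF. We use induction on $t$, the case $t=0$ being trivial. Put $z=\langle\theta,\delta_t\rangle$ and $\theta'=\theta+(\lambda-z)\delta_t$. Since $Z_t=Z_{t-1}+\langle S_{t-1},\delta_t\rangle$,

$$\langle\theta,S_t\rangle+\lambda Z_t=z+\langle\theta',S_{t-1}\rangle+\lambda Z_{t-1}.$$

By (5), $\|\theta'\|^2+(t-1)\lambda^2\le\|\theta\|^2+t\lambda^2-z^2\le1/4$. Condition on $\delta_t$ and apply the induction hypothesis to $(\theta',\lambda)$. The left side of (6) is then at most

$$\exp(\|\theta\|^2+t\lambda^2)\ \mathbb E e^{z-z^2}.$$

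Finally, $|z|\le1/2$ implies $e^{z-z^2}\le1+z$, and $\mathbb Ez=0$. □

**THEOREM 3.3.** *Let $\mu=\Phi'(x)$. The output of NBA always satisfies $\|\hat g-\mu\|\le9\sigma$. For every fixed unit vector $u$ and every $\ell\ge1$, with probability at least $1-6e^{-\ell}$,*

$$\langle\hat g-\mu,u\rangle\le32\,\sigma\,\ell^{3/2}\Big(\frac1B+\frac{\sqrt\zeta}{B^{1/4}}\Big). \tag{7}$$

PROOF. Rescale so that $\sigma=1$. In one block, the computed weights are the response to $\mathbf 1+\epsilon$, where

$$\epsilon_t=\sum_{s<t}w_s\big(\langle\delta_s,\delta_t\rangle-\Gamma_{st}\big).$$

We have $\epsilon_1=0$, and $|\epsilon_t|\le2\zeta\sqrt{n-1}\,\|w\|$ by (3). Thus $\|\epsilon\|\le2\zeta(n-1)\|w\|\le\|w\|/4$. Lemma 3.1 gives $\|w\|\le2\sqrt n+2\|\epsilon\|$, so

$$\|w\|\le4\sqrt n,\qquad\|\epsilon\|\le8\zeta n\sqrt{n-1}. \tag{8}$$

In particular, $\|\hat g-\mu\|\le1+\frac2N\sum|w_t|\le9$.

Let $w^\circ$ be the response to $\mathbf 1$. Then $w-w^\circ$ is the response to $\epsilon$. In each block, Lemma 3.1 gives

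$$\Big\|\sum_t(w_t-w_t^\circ)\delta_t\Big\|\le\|\epsilon\|,\qquad\Big|\sum_t(w_t-w_t^\circ)\Big|\le2\sqrt n\,\|\epsilon\|.$$

Summing over all blocks, put $S=\sum w_t^\circ\delta_t$ and $Z=N-\sum w_t^\circ$. Also put $\eta=|\langle\bar g-\mu,u\rangle|$. The identity

$$N(\hat g-\mu)=\sum w_t\delta_t+\Big(N-\sum w_t\Big)(\bar g-\mu) \tag{9}$$

and (8) yield

$$\langle\hat g-\mu,u\rangle\le\frac{\langle S,u\rangle+|Z|\eta}{N}+8\zeta\sqrt{n-1}\,(1+2\sqrt n\,\eta).$$

Apply (6) to the $m$ independent blocks, first with $(\theta,\lambda)=(u/(2\sqrt m),0)$ and then with $(0,\pm1/(2\sqrt N))$. Apply Hoeffding's inequality to $\eta$. Except with probability $(3e^{1/4}+2)e^{-\ell}\le6e^{-\ell}$, we obtain

$$\langle S,u\rangle\le2\ell\sqrt m,\qquad|Z|\le2\ell\sqrt N,\qquad\eta\le\sqrt{2\ell/N}.$$

On this event,

$$\langle\hat g-\mu,u\rangle\le\frac{5\ell^{3/2}}{\sqrt{nN}}+31\sqrt\ell\,\zeta\sqrt{n-1}.$$

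The choice of $n$ and the bound $N\ge B/2$ give $1/\sqrt{nN}\le\sqrt2/B+4\sqrt\zeta B^{-1/4}$ and $\zeta\sqrt{n-1}\le\sqrt{\zeta/8}\,B^{-1/4}$. These imply (7). □

**COROLLARY 3.4.** *If $\zeta=0$, then $\mathbb E\hat g=\mu$ and $\mathbb E\|\hat g-\mu\|^2\le4d\sigma^2/B^2$.*

PROOF. Take $\sigma=1$. There is one block, and (9) reads $B(\hat g-\mu)=S+Z(\bar g-\mu)$. Expanding (6) at the origin gives $\mathbb ES=0$, $\mathbb E\|S\|^2\le2d$ and $\mathbb EZ^2\le2B$. The vector $\bar g-\mu$ is centered, is independent of $(S,Z)$, and has second moment at most $1/B$. So $\hat g$ is unbiased and $B^2\,\mathbb E\|\hat g-\mu\|^2\le2d+2$. □

## 4. NBA FOR STOCHASTIC OPTIMIZATION

### 4.1 General Convex Functions

We run the center-of-gravity method on NBA's estimates. A certificate in the sense of [15] selects the output, so no function values are needed. Only oracle calls are counted here.

Let $T\ge2$ and $K=\lceil6d\ln T\rceil$. Assume $T\ge2K$, and set $B=\lfloor T/(2K)\rfloor$.

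**Algorithm 2: Cutting planes with NBA**

1. Set $\mathcal X_1=\mathcal X$.
2. For $j=1,\dots,K$, let $x_j$ be the centroid of $\mathcal X_j$. Compute $\hat g_j=\mathrm{NBA}(x_j,B)$ and set $\mathcal X_{j+1}=\{x\in\mathcal X_j:\langle\hat g_j,x-x_j\rangle\le0\}$.
3. Choose a probability vector $p$ minimizing $R(p):=\max_{u\in\mathcal X}\sum_jp_j\langle\hat g_j,x_j-u\rangle$.
4. Return $\hat x=\sum_jp_jx_j$.

**LEMMA 4.1.** *On every run, $R(p)\le19MD/T^2$.*

PROOF. By the minimax theorem, some $u\in\mathcal X$ satisfies $\langle\hat g_j,x_j-u\rangle\ge R(p)$ for all $j$. We may assume $R(p)>0$, so that no $\hat g_j$ vanishes. Theorem 3.3 gives $\|\hat g_j\|\le19M$.

Put $s=R(p)/(19MD)\le1$. The set $u+s(\mathcal X-u)$ survives every cut. Grünbaum's theorem [6] states that a cut through the centroid of a convex body retains at most a fraction $1-1/e$ of its volume. Hence $s^d\le(1-1/e)^K\le e^{-K/3}\le T^{-2d}$. □

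**THEOREM 4.2.** *Under Assumptions 2.1 and 2.2, the error of Algorithm 2 is at most*

$$C\sigma D\,\kappa\ln^{5/2}T+\frac{20MD}{T^2}.$$

PROOF. Let $\tau$ be the right side of (7) for $\ell=\ln(6KT^2)$. Since $\ell\le5\ln T$ and $B\ge T/(4K)$, we have $\tau\le C\sigma\kappa\ln^{5/2}T$.

The direction $x^*-x_j$ is fixed before the $j$th call to NBA. By a union bound, with probability at least $1-T^{-2}$,

$$\langle\Phi'(x_j),x_j-x^*\rangle\le\langle\hat g_j,x_j-x^*\rangle+\tau\|x_j-x^*\|\quad\text{for all }j. \tag{10}$$

On this event, convexity gives $\Phi(\hat x)-\Phi(x^*)\le R(p)+\tau D$. Off it, the gap is at most $MD$. Lemma 4.1 completes the proof. □

### 4.2 Strongly Convex Functions

The same algorithm exploits strong convexity without knowing $H$.

**THEOREM 4.3.** *If in addition $\Phi$ is $H$-strongly convex, the error of Algorithm 2 is at most*

$$\frac{C\sigma^2\kappa^2\ln^5T}{H}+\frac{40M^2}{HT^2}.$$

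PROOF. Write $\Delta_j=\|x_j-x^*\|$. On the event (10),

$$\Phi(x_j)-\Phi(x^*)\le\langle\hat g_j,x_j-x^*\rangle+\tau\Delta_j-\frac H2\Delta_j^2\le\langle\hat g_j,x_j-x^*\rangle+\frac{\tau^2}{2H}.$$

Average with weights $p_j$ and conclude as before, using $D=2M/H$. □

### 4.3 Smooth Functions

NBA also speeds up AC-SA, the method on which NASA is built. Suppose $\Phi$ has an $L$-Lipschitz gradient. Lan [12] proves that $K$ steps of AC-SA, with unbiased gradients of variance at most $s^2$, have error at most $C(LD^2/K^2+sD/\sqrt K)$.

**THEOREM 4.4.** *Let $\zeta=0$, $T\ge2$ and $A=\sigma D\sqrt d/T$. With at most $T$ queries, AC-SA run on NBA's estimates has error at most*

$$C\Big(\frac{LD^2}{T^2}+A+(LD^2)^{1/5}A^{4/5}\Big).$$

PROOF. Take an integer $K\in[1,T/2]$ and set $B=\lfloor T/(2K)\rfloor$. Corollary 3.4 allows $s=8\sigma\sqrt d\,K/T$, so the error is at most $C(LD^2/K^2+A\sqrt K)$. Choose the admissible $K$ nearest to $(LD^2/A)^{2/5}$. □

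**REMARK 4.5.** For fixed $d$, Theorem 4.4 improves NASA's $\tilde O(T^{-1/2})$ to $O(T^{-4/5})$ on smooth problems. It uses the same oracle and, apart from projections, $O(d)$ operations per query. Theorem 4.2 reaches $\tilde O(1/T)$ without smoothness, at the computational cost of cutting planes.

## 5. LOWER BOUNDS

### 5.1 The Euclidean Norm

Our random instances have the form

$$\Phi(x)=\gamma\max_{i\le k}\langle v_i,x\rangle,\qquad\|v_i\|=1,\qquad 0\le\gamma\le1. \tag{11}$$

Their sample functions are convex and 1-Lipschitz on $\mathbb R^d$, and the reported magnitudes have error at most $\zeta$. Put $\bar v=\frac1k\sum_iv_i$, and let $y^*$ be the point of least norm in the convex hull of the $v_i$.

**LEMMA 5.1.** *Suppose $\mathbb E\|y^*\|\ge1/(2\sqrt k)$. Suppose also that the output of every $T$-query algorithm is measurable with respect to some $\sigma$-field $\mathcal F$ with*

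$$\mathbb E\big\|\mathbb E[\bar v\mid\mathcal F]\big\|^2\le\frac1{16k}. \tag{12}$$

*Then, for $\varepsilon=\gamma/\sqrt k$,*

$$\mathcal E\ge cMD\,\varepsilon\qquad\text{and}\qquad\mathcal E_H\ge cM^2\varepsilon^2/H. \tag{13}$$

PROOF. Let $\mathcal X$ be the unit ball and let $h=\mathbb E[\bar v\mid\mathcal F]$. Since $\langle v_i,y^*\rangle\ge\|y^*\|^2$ for all $i$, we have $\min_{\mathcal X}\Phi\le-\gamma\|y^*\|$. On the other hand,

$$\mathbb E[\Phi(\hat x)\mid\mathcal F]\ge\gamma\langle h,\hat x\rangle\ge-\gamma\|h\|.$$

The average error is therefore at least $\gamma/(4\sqrt k)$.

Now add $\|x\|^2/2$ to each sample function. This shifts each gradient by a known vector and leaves the noise unchanged. The new instance has $M=2$ and $H=1$. Its value at $-\gamma y^*$ is at most $-\gamma^2\|y^*\|^2/2$, while the conditional value of the output is at least $-\gamma^2\|h\|^2/2$. The average error is thus at least $3\gamma^2/(32k)$. Rescaling the argument and the values gives (13). □

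For $k=1$, the first hypothesis holds automatically.

**THEOREM 5.2.** *For all $d,T\ge1$, and even for $\zeta=0$, the bounds (13) hold with*

$$\varepsilon=\frac{\min\{T^{-1/2},\,d/T\}}{\ln(e\min\{d,T\})}.$$

The proof is in Appendix B. The next theorem accounts for the remaining term in (2).

**THEOREM 5.3.** *For $d,T\ge2$, the bounds (13) hold with*

$$\varepsilon=\min\Big\{T^{-1/2},\ \sqrt\zeta\Big(\frac d{T\ln T}\Big)^{1/4}\Big\}.$$

PROOF. Put $p=d-1$, $\beta=1/(16\sqrt T)$ and $\Lambda=\ln(256T)$, and define $s\ge0$ by

$$s^2=\min\Big\{\frac14,\ \frac{\zeta\sqrt p}{2\beta\sqrt{2\Lambda}}\Big\}.$$

Draw uniform signs $b_1,\dots,b_p$ and set $v=(b_1,\dots,b_p,0)/\sqrt p$. The sample functions are linear, with gradient

$$g=\big(s\xi_1/\sqrt p,\ \dots,\ s\xi_p/\sqrt p,\ \xi_d/2\big).$$

Given $b$, the $\xi_j$ are independent signs with $\mathbb E\xi_j=\beta b_j$ for $j\le p$ and $\mathbb E\xi_d=0$. This is (11) with $k=1$ and $\gamma=s\beta$.

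Let $r_0=(1/4+s^2(1-\beta^2))^{1/2}$ and $Y=\frac1p\sum_{j\le p}b_j\xi_j-\beta$. Then $\|\delta\|^2-r_0^2=-2s^2\beta Y$. Since $\|\delta\|+r_0\ge1$, we have $|\|\delta\|-r_0|\le\zeta$ whenever $|Y|\le\sqrt{2\Lambda/p}$. The oracle reports $r_0$ in that case and the exact magnitude otherwise. By Hoeffding's inequality, all $T$ reports equal $r_0$ except with probability $2Te^{-\Lambda}=1/128$.

The answers do not depend on the query points. Let $h$ be the posterior mean of $v$ given all answers, and let $h_0$ be the posterior mean given only the gradients. Lemma A.1, applied to each coordinate, gives $\mathbb E\|h_0\|^2\le1/32$.

Substituting $r_0$ for every report in $h$ gives a function of the gradients alone, with values in the unit ball. It differs from $h$ with probability at most $1/128$. Since $h_0$ minimizes the mean squared error among functions of the gradients,

$$1-\mathbb E\|h_0\|^2=\mathbb E\|v-h_0\|^2\le\mathbb E\|v-h\|^2+\tfrac4{128}=1-\mathbb E\|h\|^2+\tfrac1{32}.$$

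This proves (12). As $\gamma\ge c\varepsilon$, Lemma 5.1 applies. □

Together, these results give the minimax rates.

**THEOREM 5.4.** *For all $d,T\ge2$ and $\zeta\in[0,1]$, with $\rho$ as in (2),*

$$\frac{c\,\rho}{\ln T}\le\frac{\mathcal E}{MD}\le C\rho\ln^{5/2}T,\qquad\quad\frac{c\,\rho^2}{\ln^2T}\le\frac{H\mathcal E_H}{M^2}\le C\rho^2\ln^5T.$$

PROOF. The lower bounds follow from Theorems 5.2 and 5.3.

If $\rho=T^{-1/2}$, the upper bounds are the rates $CMD/\sqrt T$ [14] and $CM^2/(HT)$ [8], which use no magnitudes. If $\rho=\kappa$ and $T\ge2\lceil6d\ln T\rceil$, use Theorems 4.2 and 4.3. In the remaining case $\rho\ge c/\ln T$, and the trivial bounds $MD$ and $2M^2/H$ suffice. □

**REMARK 5.5.** Up to logarithms, magnitudes have no worst-case value if $T\le d^2$ or $\zeta\ge(dT)^{-1/2}$. They are as good as exact ones once $\zeta\le(d/T)^{3/2}$, so $O(\log T)$ bits per query give the full speedup. The lower bounds also hold if the oracle returns sample values, because our instances of the form (11) satisfy $f(x,\xi)=\langle g(x,\xi),x\rangle$.

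### 5.2 General Norms

Now let $\|\cdot\|$ be any norm on $\mathbb R^d$. As in NASA, gradients and noise are measured in the dual norm $\|\cdot\|_*$. If the norm comes from an inner product, a linear change of coordinates reduces the problem to the Euclidean case.

A magnitude fails to distinguish two candidate means exactly when the sample is equidistant from them. In Euclidean space such samples lie in a hyperplane that contains neither mean. For other norms, we show that they can support a distribution with either mean.

Write $y\perp v$ if $\|y+sv\|_*\ge\|y\|_*$ for all real $s$. James [9] proved that, in dimension at least three, a norm comes from an inner product if and only if $y_1\perp v$ and $y_2\perp v$ always imply $y_1+y_2\perp v$.

**THEOREM 5.6.** *Let $d\ge3$, and suppose that $\|\cdot\|$ does not come from an inner product. There is $a>0$, depending only on the norm, with the following property. For every $T$, every $T$-query algorithm that receives the exact values $\|\delta_t\|_*$ has error at least $a/(64\sqrt T)$ on some problem over the unit ball with linear sample functions and $\|g\|_*\le1$.*

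PROOF. The dual norm does not come from an inner product either. By James's theorem there are $v,y_1,y_2$ with $\|v\|_*=1$, $y_1\perp v$, $y_2\perp v$ and $y_1+y_2\not\perp v$.

Let $y_3=-(y_1+y_2)+3av$ minimize the dual norm on the line $-(y_1+y_2)+\mathbb Rv$. Then $y_3\perp v$, and hence $a\ne0$. After multiplying the $y_i$ and $a$ by a common nonzero scalar, we may assume that $\|y_i\|_*\le1/2$ and $0<a\le1/2$.

Set $\varepsilon=a/(32\sqrt T)$. The continuous function

$$s\mapsto\|y_i+(s+\varepsilon)v\|_*-\|y_i+(s-\varepsilon)v\|_*$$

is nonpositive at $-\varepsilon$ and nonnegative at $\varepsilon$. It therefore has a zero $s_i\in[-\varepsilon,\varepsilon]$. Put $u_i=y_i+s_iv$. All six points $\pm u_i$ lie in the dual unit ball and are equidistant from $\varepsilon v$ and $-\varepsilon v$. Moreover, $\frac13\sum_iu_i=a'v$ with $a'\ge a/2$.

Draw a hidden uniform sign $b$. Let $g=\xi u_I$, where $I$ is uniform on $\{1,2,3\}$ and $\xi$ is an independent sign with mean $b\varepsilon/a'$. Then $\Phi(x)=b\varepsilon\langle v,x\rangle$, whose minimum is $-\varepsilon$. The reported magnitude is the same function of $g$ for both values of $b$.

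Since $\varepsilon/a'\le1/(16\sqrt T)$, Lemma A.1 gives $\mathbb E\Phi(\hat x)\ge-\varepsilon/\sqrt{32}$. The average error is therefore at least $\varepsilon/2$. □

## 6. CONCLUSIONS

The noise magnitudes that NASA reads carry much more information than its stated rate reflects. In Euclidean space, NBA turns them into the rates $d/T$ and $d^2/T^2$, which are optimal up to logarithms for $T\ge d^2$. The gain requires precise magnitudes and, for $d\ge3$, an inner-product norm. These results measure the value of side information and do not apply to an ordinary stochastic gradient oracle. The exact logarithmic factors, and the optimal dependence on $L$ for smooth problems, remain open.

## 7. REFERENCES

[1] A. Agarwal, P. Bartlett, P. Ravikumar, and M. Wainwright. Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Information Theory*, 58(5), 2012.

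[2] R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. In *STOC*, 2021.

[3] K. Arrow, L. Pesotchinsky, and M. Sobel. On partitioning a sample with binary-type questions in lieu of collecting observations. *JASA*, 76, 1981.

[4] F. Bach. On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*, 18, 2017.

[5] A. Garg, T. Ma, and H. Nguyen. On communication cost of distributed statistical estimation and dimensionality. In *NIPS*, 2014.

[6] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 10, 1960.

[7] B. Hassibi, A. Sayed, and T. Kailath. $H^\infty$ optimality of the LMS algorithm. *IEEE Trans. Signal Processing*, 44(2), 1996.

[8] E. Hazan and S. Kale. Beyond the regret minimization barrier: optimal algorithms for stochastic strongly-convex optimization. *JMLR*, 15, 2014.

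[9] R. C. James. Inner products in normed linear spaces. *Bull. Amer. Math. Soc.*, 53:559–564, 1947.

[10] A. Kavis, K. Levy, F. Bach, and V. Cevher. UniXGrad: a universal, adaptive algorithm with optimal guarantees for constrained optimization. In *NeurIPS*, 2019.

[11] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

[12] G. Lan. An optimal method for stochastic composite optimization. *Mathematical Programming*, 133, 2012.

[13] A. Marsden, L. O'Carroll, A. Sidford, and C. Zhang. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

[14] A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optimization*, 19(4), 2009.

[15] A. Nemirovski, S. Onn, and U. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1), 2010.

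[16] C. Oates, M. Girolami, and N. Chopin. Control functionals for Monte Carlo integration. *JRSS B*, 79(3), 2017.

[17] H. Ouyang and A. Gray. NASA: achieving lower regrets and faster rates via adaptive stepsizes. In *KDD*, 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.

[19] H. Zhang, C. Zhang, Z. Qi, and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

[20] J. Zhang, H. Lin, S. Das, S. Sra, and A. Jadbabaie. Beyond worst-case analysis in stochastic approximation: moment estimation improves instance complexity. In *ICML*, 2022.

## APPENDIX

## A. TECHNICAL LEMMAS

**LEMMA A.1.** *Let $b$ be a uniform sign. Given $b$, let $\xi_1,\dots,\xi_T$ be independent signs with mean $\beta b$, where $0\le\beta\le1/(16\sqrt T)$. Then $\mathbb E\big(\mathbb E[b\mid\xi_1,\dots,\xi_T]\big)^2\le1/32$.*

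PROOF. The posterior mean is $\tanh(Y\operatorname{artanh}\beta)$, where $Y=\sum_t\xi_t$. Its square is at most $4\beta^2Y^2$, and $\mathbb EY^2\le T+T^2\beta^2\le2T$. □

We use the following special case of [18, Theorem 5.58]. There is an absolute constant $c_0>0$ such that any matrix with at most $c_0d$ independent columns, each uniform on the unit sphere of $\mathbb R^d$, has least singular value satisfying

$$\Pr(s_{\min}\ge3/4)\ge1-2e^{-c_0d}. \tag{14}$$

From now on, put $c_1=\min\{c_0,1/512\}$ and $m=\lfloor c_1d\rfloor$. Fix an absolute constant $d_0$ such that $d\ge d_0$ implies $m\ge c_1d/2$ and $2e^{-c_0d}\le1/64$.

**LEMMA A.2.** *Let $d\ge d_0$. Let $v$ be uniform on the unit sphere and $z_1,\dots,z_m$ uniform on the sphere of radius $\sqrt d$, all independent. Put $y_s=v+z_s$. Let $a$ be the projection of $v$ onto the span of the $y_s$, and let $\nu$ be the conditional law of $v$ given the $y_s$. Then:*

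*(i) The vector $a$ is a function of the $y_s$, and $\mathbb E\|a\|^2\le1/32$.*

*(ii) Under $\nu$, each $\langle v,x\rangle$ is either constant or atomless.*

*(iii) Whenever $\nu(A)>0$,*

$$\|\mathbb E_\nu[v\mid A]\|^2\le\|a\|^2+\frac4d\ln\frac1{\nu(A)}.$$

PROOF. The identity $\|y_s-v\|^2=d$ gives

$$2\langle y_s,v\rangle=\|y_s\|^2+1-d, \tag{15}$$

so the $y_s$ determine $a$. Let $Y$ be the matrix with columns $y_s$. By (14), $s_{\min}(Y)\ge\frac34\sqrt d-\sqrt m\ge\frac12\sqrt d$, except with probability $1/64$. Also $\|a\|\le\|Y^\top v\|/s_{\min}(Y)$ and $\mathbb E\|Y^\top v\|^2=2m$. Therefore $\mathbb E\|a\|^2\le8m/d+1/64\le1/32$.

The joint law of $(v,y_1,\dots,y_m)$ is invariant under orthogonal maps. Hence $\nu$ is invariant under those that fix every $y_s$. Under $\nu$, the vector $v-a$ is thus uniform on a sphere of radius at most one in the orthogonal complement of the $y_s$. This complement has dimension $p\ge d/2\ge2$, which proves (ii).

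The even moments of a coordinate of $v-a$ are at most those of $\mathcal N(0,1/p)$, so $\mathbb E_\nu e^{\langle\theta,v-a\rangle}\le e^{\|\theta\|^2/d}$. For $h=\mathbb E_\nu[v-a\mid A]$, Jensen's inequality gives

$$\langle\theta,h\rangle\le\|\theta\|^2/d+\ln(1/\nu(A)).$$

Take $\theta=dh/2$ and use $\langle h,a\rangle=0$ to obtain (iii). □

## B. PROOF OF THEOREM 5.2

An instance extends to higher dimensions by ignoring the extra coordinates. Replacing $d$ by $\min\{d,T\}$ leaves the claimed $\varepsilon$ unchanged, so we assume $d\le T$.

**Small dimensions.** Suppose $d<d_0$. Let $v=\pm e_1$ be uniform, and let $f(x,\xi)=b\langle v,x\rangle$, where $b$ is Bernoulli with mean $q=1/(16T)$. If $b=0$, the answer is $(0,q)$ for both signs of $v$. The posterior mean of $v$ thus vanishes except with probability at most $qT=1/16$. Lemma 5.1 applies with $k=1$ and $\gamma=q$, which suffices.

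**The instance.** Let $d\ge d_0$. The parameters $k\le m$ and $q\in(0,1]$ will be chosen at the end. Draw independent uniform unit vectors $v_1,\dots,v_k$, and define

$$f(x,\xi)=\frac b{2\sqrt d}\Big(\max_{i\le k}\langle v_i,x\rangle+\langle z,x\rangle\Big).$$

Here $\xi=(b,z)$, where $b$ is Bernoulli with mean $q$ and $z$ is independent and uniform on the sphere of radius $\sqrt d$. The oracle returns $g=b(v_{i(x)}+z)/(2\sqrt d)$, where $i(x)$ is the least maximizing index.

This is (11) with $\gamma=q/(2\sqrt d)$ and $\|g\|\le1$. Since $\|y^*\|\ge s_{\min}([v_1,\dots,v_k])/\sqrt k$, the bound (14) gives $\mathbb E\|y^*\|\ge1/(2\sqrt k)$.

If $b=0$, the answer is $(0,\gamma)$. Call a query *useful* if $b=1$. For such a query, put $y=v_{i(x)}+z$. The magnitude is $\|y-qv_{i(x)}\|/(2\sqrt d)$, and by (15) it is a function of $y$.

Give each index $i$ its own independent list $z_{i,1},z_{i,2},\dots$ of noise vectors. The $s$th useful query with active index $i$ uses $z_{i,s}$. This does not change the law of the interaction. Call $\omega_i=(v_i,z_{i,1},z_{i,2},\dots)$ the $i$th *row*.

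**A larger transcript.** We disclose more than the algorithm sees, in a way that keeps the rows independent. At the start we disclose the algorithm's random seed, all $T$ Bernoulli variables, and the vectors $v_i+z_{i,s}$ for all $i\le k$ and $s\le m$. Let $a_i$ and $\nu_i$ be as in Lemma A.2.

Each later disclosure is a function of a single row, with both the row and the function determined by earlier disclosures. By induction, the rows remain conditionally independent, and a disclosure changes only the law of its own row. This is the product property used in distributed estimation [5]. Each later disclosure is either one bit about $v_i$ or the whole of $\omega_i$. In the latter case we say that the row is *opened*.

At a useful query $x$, we find $i(x)$ by threshold questions, in the spirit of [3]. By Lemma A.2(ii), each $\langle v_i,x\rangle$ is conditionally either known or atomless. Let $I$ be the set of indices of the second kind. If $I$ is empty, then $i(x)$ is known.

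Otherwise, choose a threshold $\tau$ such that the conditional probabilities $p_i=\Pr(\langle v_i,x\rangle>\tau)$ satisfy $\prod_{i\in I}(1-p_i)=1/2$. Disclose the bits $\mathbf 1\{\langle v_i,x\rangle>\tau\}$ for all $i\in I$. Call this a *poll*. We have

$$\sum_{i\in I}p_i\le\ln2\le\sum_{i\in I}\frac{p_i}{1-p_i}.$$

Exactly one bit equals one with probability $\frac12\sum_ip_i/(1-p_i)>1/3$. By concavity, the conditional entropy of the poll is at most $\sum_ip_i\ln(e/p_i)\le\ln(ek)$.

Repeat, with thresholds recomputed from the current conditional laws, until exactly one bit equals one. This takes at most three polls in expectation and identifies the maximizer within $I$. If there are known values, one more bit compares this maximizer with the largest of them. A tie has probability zero, so $i(x)$ is now determined.

If this is one of the first $m$ uses of row $i(x)$, the oracle's answer is determined by the initial disclosure. Otherwise we open the row, unless it is already open. The final transcript $\mathcal F$ therefore determines the algorithm's output. The expected number of opened rows is at most $qT/m$.

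**The posterior mean.** Define the *cost* of a disclosed bit as minus the logarithm of the conditional probability of its observed value. Its conditional expectation is the entropy of the bit. The expected cost of a useful query is thus at most $3\ln(ek)+\ln2\le4\ln(ed)$. The expected total cost is at most $4qT\ln(ed)$.

If row $i$ is never opened, the final law of $v_i$ is $\nu_i(\cdot\mid A_i)$, where $A_i$ is the set of vectors consistent with its bits. By the chain rule, $\ln(1/\nu_i(A_i))$ is the total cost of those bits.

Put $h_i=\mathbb E[v_i\mid\mathcal F]$. Use Lemma A.2 for unopened rows and $\|h_i\|\le1$ for opened rows. This gives

$$\sum_i\mathbb E\|h_i\|^2\le\frac k{32}+\frac{16qT\ln(ed)}d+\frac{qT}m\le\frac{k+qJ}{32},$$

where

$$J:=32\Big(16+\frac2{c_1}\Big)\frac{T\ln(ed)}d\ \ge1.$$

For $i\ne j$, conditional independence gives $\mathbb E\langle h_i,h_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$. Hence, whenever $qJ\le k$,

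$$\mathbb E\big\|\mathbb E[\bar v\mid\mathcal F]\big\|^2=\frac1{k^2}\sum_i\mathbb E\|h_i\|^2\le\frac1{16k},$$

which is (12).

**Choice of parameters.** If $J\le m$, take $k=\lceil J\rceil$ and $q=1$. Then

$$\frac\gamma{\sqrt k}=\frac1{2\sqrt{kd}}\ge\frac c{\sqrt{T\ln(ed)}}.$$

If $J>m$, take $k=m$ and $q=m/J$. Then

$$\frac\gamma{\sqrt k}=\frac{\sqrt{m/d}}{2J}\ge\frac{c\,d}{T\ln(ed)}.$$

In both cases Lemma 5.1 proves the theorem. □
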